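# Any Data, Little Structure: Sharp Rank Bounds for Networks Trained by Coding Rate Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional features are easier to inspect and to store. Zhou, Lanfranchi and Yang recently showed that the coding precision $\epsilon$ of *Maximal Coding Rate Reduction* (MCR²) controls this dimension. For $K$ balanced classes in $\mathbb R^d$, their theorem bounds the rank of the representation by $K^{1/2}d/\epsilon^2$. However, it concerns global optima with freely chosen features, and its proof needs exactly orthogonal classes. We remove these restrictions. For any data and any network whose last layer is linear and followed by class-wise normalisation, every local maximiser with positive objective has rank $O(K^{7/10}d/\epsilon^2+K^2)$. The exponent $7/10$ is optimal: we construct balanced datasets that attain it. The square-root law is therefore false for networks in general. We recover it when the classes are well separated, and obtain the original class-wise bound when they are orthogonal.

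## 1 Introduction

One aim of representation learning is to determine the geometry of the features from the training objective. MCR² [2, 3] does this by comparing the lossy coding rate [14] of all features with the rates of the individual classes. The *SiMCoding* framework of Zhou, Lanfranchi and Yang [1] adds a simple control: coarser coding gives features of lower rank, with no explicit rank penalty.

The theorem behind this control treats every feature vector as a free variable. The classes can then be rotated into orthogonal subspaces, and the objective splits into scalar problems. A network may be unable to perform this rotation, because its classes share a last layer and may overlap in the preceding one. Training may also stop at a local optimum. The later and more detailed analyses known to us likewise use free features, or assume that the network can reproduce their optima (Appendix A).

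We ask what rank bound the objective enforces when nothing is assumed about the data. Our starting point is that a linear last layer can always apply one linear map to all features simultaneously. Optimality against these perturbations is already enough to bound the rank.

Our contributions are the following.

- We prove a rank bound for every dataset, backbone, class distribution and local maximiser with positive objective. It depends only on $K$ and $d/\epsilon^2$.
- We prove a matching lower bound. Once $d/\epsilon^2\ge K^{13/10}$ and $K$ is large, the worst-case rank has order exactly $K^{7/10}d/\epsilon^2$.
- We give conditions under which the square-root law of [1] holds for networks. These include its class-wise dimension bound as a special case.

## 2 Method

### 2.1 Preliminary

Let $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$, where $K\ge2$ and class $i$ has $m_i$ samples. Write
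$$p_i=\frac{m_i}{m},\qquad a=\frac d{\epsilon^2},\qquad X_i=\frac a{m_i}Z_iZ_i^\top,\qquad S=\sum_ip_iX_i .$$
The MCR² problem is
$$\max_Z\ \Delta\mathcal R(Z)=\frac12\log\det(I+S)-\frac12\sum_ip_i\log\det(I+X_i)\quad\text{s.t. }\|Z_i\|_F^2=m_i. \tag{1}$$
The constraints say that $\operatorname{tr}X_i=a$.

Put $d_i^\star=\sqrt{p_i}\,a$. Theorem 1 of [1] states that a global solution of (1) has orthogonal classes, that $d_i=\operatorname{rank}Z_i\le d_i^\star$, and that the first $d_i-1$ singular values of $Z_i$ agree. The statement tacitly needs $d_i^\star\ge1$ and enough room for the orthogonal subspaces. Summing over classes gives
$$\operatorname{rank}Z\le\sum_id_i^\star\le\sqrt K\,a. \tag{2}$$

### 2.2 Definition of Stable Representations and Their Margins

Let $H=[H_1,\dots,H_K]\in\mathbb R^{n\times m}$ be the output of an arbitrary backbone. A last layer $W\in\mathbb R^{d\times n}$ with all $WH_i\ne0$ produces
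$$Z_i(W)=\sqrt{m_i}\,\frac{WH_i}{\|WH_i\|_F}. \tag{3}$$
A bias is included by appending a constant row to $H$. Taking $H=I_m$ recovers the free features of (1).

**Definition.** The representation $Z(W)$ is *stable* if $\Delta\mathcal R(Z(W))>0$ and the map $W\mapsto\Delta\mathcal R(Z(W))$ has zero gradient and negative semidefinite Hessian at $W$.

Every local maximiser with positive objective is stable, whether the backbone is trained or frozen. Positivity excludes only the case $X_1=\dots=X_K$. That case must be excluded, since identical classes make every $W$ optimal.

The *margin* of class $i$ is
$$\lambda_i=\frac1a\operatorname{tr}\Big(X_i\big((I+S)^{-1}-(I+X_i)^{-1}\big)\Big).$$
It measures how much better the features of class $i$ are explained by their own class than by the pooled data. It is positive for a class orthogonal to the others, and can be negative in general.

### 2.3 Rank of Network Representations

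**Theorem 1.** *The following properties hold.*

- ***Bounded dimensionality:*** *For every $H$, all class sizes, and all $d$ and $\epsilon$, every stable representation satisfies*
$$\operatorname{rank}Z\le364\,K^{7/10}\frac d{\epsilon^2}+53K^2 .$$
- ***Sharpness:*** *For every sufficiently large $K$ and every value $a\ge K$ of $d/\epsilon^2$, some dataset has a local maximiser of rank at least $cK^{7/10}a$, where $c>0$ is absolute.*

Thus fixing $d/\epsilon^2$, as SiMCoding does, bounds the exact rank independently of the width, depth and sample size.

Informally, the rank can exceed (2) because directions of large variance sustain many directions of small variance that are correlated with them within a class. The proof splits the spectrum of $S$ at a level $\sigma$. The part above $\sigma$ sustains about $K^{3/4}\sigma^{-1/4}a$ directions, and the part below sustains about $K^{1/2}\sigma a$. The two counts agree at $\sigma=K^{1/5}$.

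The next theorem identifies situations in which the square-root law survives.

**Theorem 2.** *Let $Z$ be stable, for any $H$.*

- ***Separated classes:*** *If $\lambda_{\min}=\min_i\lambda_i>0$, then*
$$\operatorname{rank}Z\le\lambda_{\min}^{-1}\sum_id_i^\star+K\sqrt{2K}.$$
- ***Commuting classes:*** *If the $X_i$ commute, then $\operatorname{rank}Z\le K+(1+\sqrt{2K})a$.*
- ***Orthogonal classes:*** *If class $i$ is orthogonal to all others, then $d_i\le\max\{1,d_i^\star\}$, and the first $d_i-1$ singular values of $Z_i$ agree.*
- ***Rigidity:*** *Let $Z^\circ$ be feasible for (1), with class matrices $X_i^\circ$ and all margins at least $\lambda^\circ>0$. If $\|X_i-X_i^\circ\|_*\le\lambda^\circ/(3+1/a)$ for all $i$, then $\operatorname{rank}Z\le\sum_i\operatorname{rank}Z_i^\circ$.*

Here $\|\cdot\|_*$ is the nuclear norm. By rigidity, a stable network close to an orthogonal solution of (1) inherits its total rank bound exactly. No small additional singular values of $Z$ survive.

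## 3 Examples

**The SiMCoding precision.** Take ten balanced classes, $d=512$ and $a=3\sqrt{10}$, following the rule in [1]. Orthogonal rank-one classes have margin $(1+a/10)^{-1}-(1+a)^{-1}\approx0.418$. By Theorem 2, any stable representation with margins at least $0.2$ has rank at most $194$. If each $X_i$ is within $0.13$ of such a rank-one configuration in nuclear norm, the rank is at most $10$. The constants in Theorem 1 are too large to be informative at this size.

**Many classes.** With $a=3\sqrt K$, the margin of balanced orthogonal rank-one classes tends to $1$. In contrast, the datasets proving sharpness have margins of order $K^{-2/5}$. Their classes overlap heavily and do not commute.

## 4 Conclusion

The coding precision bounds the rank of MCR² representations without free features, orthogonality or global optimality. In this generality, the correct dependence on the number of classes is $K^{7/10}$.

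The results concern exact stationary points of the full-batch objective with normalisation (3). They do not cover sample-wise normalisation. We do not claim that the additive term $K^2$ is optimal. The lower bound uses local maximisers whose additional singular values are small, and we leave open whether global maximisers admit a smaller exponent.

## References

[1] M. Zhou, V. Lanfranchi, P. Yang. Less structure is more: Minimal representations for supervised learning. *NeurIPS*, 2026.

[2] Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.

[3] K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR* 23, 2022.

[4] P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024.

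[5] P. Wang, P. Chen, H. Liu, R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.

[6] D. Pai et al. Pursuit of a discriminative representation for multiple subspaces via sequential games. *J. Franklin Inst.*, 2023.

[7] M. Chen, W. Carson, M. Rodrigues, R. Calderbank, L. Carin. Communications inspired linear discriminant analysis. arXiv:1206.6397, 2012.

[8] W. Hong, S. Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.

[9] A. Jacot, P. Súkeník, Z. Wang, M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887, 2024.

[10] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

[11] A. Nilli. On the second eigenvalue of a graph. *Discrete Math.* 91, 1991.

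[12] M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76, 2007.

[13] G. Pisier. Quantum expanders and geometry of operator spaces II. arXiv:1211.1055, 2012.

[14] Y. Ma, H. Derksen, W. Hong, J. Wright. Segmentation of multivariate mixed data via lossy data coding and compression. *IEEE TPAMI* 29, 2007.

# Appendix

Appendix A discusses earlier work. Appendix B gives the formal version of Theorem 1 and all proofs.

## A Related Work

### A.1 Maximal Coding Rate Reduction

Yu et al. [2] and Chan et al. [3] describe the global optima of (1) under prescribed class ranks. Zhou et al. [1], the closest work, bound those ranks by the precision. The orthogonal case of Theorem 2 adapts the scalar argument of [1, 2].

Wang et al. [4] characterise the local maximisers of a penalised problem with free features. The error bounds in [5] concern the same problem. Their transfer to network parameters requires realisability and an additional condition, such as a positive definite tangent kernel. Pai et al. [6] study linear encoders in a related game, for data on a union of subspaces. We know of no earlier bound by the coding precision for arbitrary overlapping classes.

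### A.2 Low Rank Beyond Free Features

Linear discriminant analysis has rank at most $K-1$ because its signal consists of class means. This argument is unavailable for MCR², whose signal consists of class second moments. Chen et al. [7] derive optimality conditions for information-maximising projections under a trace constraint. Neural collapse has been studied beyond free features in [8, 9], for other losses.

### A.3 Spectral Methods

Bounding rank by counting $K$ linear constraints is familiar from semidefinite programming [10]. Our final test of the Hessian is modelled on the Alon–Boppana bound [11] and its quantum version [12]. The lower bound uses random quantum expanders [12]. Lemma 3 and its proof are the real version of an argument of Pisier [13].

## B Proofs

**Notations.** We write $\mathbb E$ for the average over classes with weights $p_i$, and $\mathbf E$ for probabilistic expectation. We put $P[v]=v^\top Pv$, and $\|\cdot\|$ is the operator norm. Traces and eigenvalues of quadratic forms on symmetric matrices refer to the Frobenius inner product. Constants in $O(\cdot)$ and $\asymp$ are absolute.

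### B.1 Preliminaries

We use two elementary facts.

**(M)** Let $P\succeq0$ and $P'\succ0$ be forms on a space $V$. If $P$ has trace at most $t$ in a $P'$-orthonormal basis, then $P[v]\le P'[v]/4$ on a subspace of codimension at most $4t$ in $V$.

**(T)** On symmetric matrices, the form $\Omega\mapsto\operatorname{tr}(\Omega P\Omega P')$ has trace $\frac12\big(\operatorname{tr}P\operatorname{tr}P'+\operatorname{tr}(P^\top P')\big)$. For $P'=P^\top$, this is at least $\frac12\big((\operatorname{tr}P)^2-\|P\|_F^2\big)$.

For nonzero $C_i\succeq0$, define the scale-invariant function
$$\Psi(A)=\log\det(I+\mathbb E\,c_iAC_i)-\mathbb E\log\det(I+c_iAC_i),\qquad c_i=\frac a{\operatorname{tr}(AC_i)}.$$
If $C_i$ is a positive multiple of $H_iH_i^\top$, then $2\Delta\mathcal R(Z(W))=\Psi(W^\top W)$.

**Lemma 1 (Derivatives).** *Let $A\succeq0$ satisfy $\operatorname{tr}(AC_i)=a$ for all $i$. Put*
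$$C=\mathbb EC_i,\quad R=(I+AC)^{-1},\quad Y=CR,\quad Y_i=C_i(I+AC_i)^{-1},\quad G=Y-\mathbb EY_i,$$
$$a\lambda_i=\operatorname{tr}\big(A(C_iR-Y_i)\big),\qquad N_i=R^\top C_iR-Y_i+Y_iAY_i,$$
$$Q(E)=\mathbb E\operatorname{tr}(EY_iEY_i)-\operatorname{tr}(EYEY).$$
*Then $\Psi$ is smooth near $A$ in the space of symmetric matrices, with gradient $G-\mathbb E\lambda_iC_i$. For symmetric $E$ and $e_i=\operatorname{tr}(EC_i)/a$, its second derivative along $E$ satisfies*
$$\Psi''\le Q(E)-2\,\mathbb E\,e_i\operatorname{tr}(EN_i)+\mathbb E\,e_i^2\big(\operatorname{tr}(AY_iAY_i)+2a\lambda_i\big), \tag{4}$$
*with equality if all $e_i=0$.*

*Proof.* At $A+tE$ we have $c_i\cdot(A+tE)=A+(t-t^2e_i)\widetilde E_i+o(t^2)$, where $\widetilde E_i=E-e_iA$. Expanding the log-determinants gives
$$\Psi'=\mathbb E\operatorname{tr}\big(\widetilde E_i(C_iR-Y_i)\big),$$
$$\Psi''=\mathbb E\operatorname{tr}\big((\widetilde E_iY_i)^2\big)-\operatorname{tr}\big((\mathbb E\widetilde E_iC_iR)^2\big)-2\,\mathbb E\,e_i\operatorname{tr}\big(\widetilde E_i(C_iR-Y_i)\big).$$
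The first formula gives the gradient. In the second, substitute for $\widetilde E_i$ and use $I-YA=R^\top$. The result is the right side of (4) minus $\operatorname{tr}\big((RA\,\mathbb Ee_iC_i)^2\big)$. This last trace is nonnegative because $RA\succeq0$. ∎

For a stable $Z$, restrict all matrices to the range of $Z$, so that $S\succ0$. We use Lemma 1 with $C_i=X_i$ and $A=I$. Thus
$$R=(I+S)^{-1},\qquad Y=I-R\succ0,\qquad Y_i=I-(I+X_i)^{-1},$$
and the $\lambda_i$ are the margins. Set
$$D_i=Y_i-Y,\qquad G_i=D_i(I+X_i)D_i,\qquad\Phi(E)=\mathbb E\,D_iED_i,\qquad\lambda=\mathbb E\lambda_i.$$

**Lemma 2 (Optimality Conditions).** *For a stable $Z$:*

*(a) $R(X_i-S)R=D_i+G_i$, and $G=\mathbb EG_i=\mathbb E X_iY_i-SY$.*

*(b) $G=\mathbb E\lambda_iX_i$ and $\operatorname{tr}G=\lambda a>0$. Moreover, $|\lambda_i|\le1$ and $\mathbb E\lambda_i^2\le\lambda$.*

*(c) $Q(E)=\operatorname{tr}(E\Phi(E))-2\operatorname{tr}(EYEG)$, and $Q(E)\le0$ whenever $\operatorname{tr}(EX_i)=0$ for all $i$. In particular, $Q$ is not positive definite on any subspace of dimension $K+1$.*

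*Proof.* Expanding $D_i=R-(I+X_i)^{-1}$ gives
$$G_i=R(I+X_i)R-2R+(I+X_i)^{-1}. \tag{5}$$
This is the first identity in (a), and averaging it gives the second. The third follows from $Y_i=X_i-X_iY_i$ and $Y=S-SY$.

Along the curve $(I+tE)^{1/2}W$, twice the objective equals $\Psi(I+tE)$. Stability and Lemma 1 therefore give $G=\mathbb E\lambda_iX_i$ and the inequality in (c). The formula for $Q$ follows from $\mathbb ED_i=-G$.

If $G=0$, then all $X_i$ equal $S$ and the objective vanishes. Hence $\operatorname{tr}G>0$. Finally, $a\lambda_i=\operatorname{tr}(X_iD_i)$ and $\|D_i\|\le1$, so $|\lambda_i|\le1$. Cauchy–Schwarz gives $a\lambda_i^2\le\operatorname{tr}(D_iX_iD_i)\le\operatorname{tr}G_i$, which we average. ∎

**Lemma 3 (Random Conjugations, after [13]).** *Let $V_1,\dots,V_J$ be independent Haar orthogonal matrices of order $\rho\ge2$. On traceless symmetric matrices, $\Omega\mapsto\sum_jV_j\Omega V_j^\top$ has expected operator norm $O(\sqrt J)$.*

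*Proof.* Let $\Xi$ have independent $\mathcal N(0,1/\rho)$ entries. In its polar decomposition $\Xi=V|\Xi|$, the factor $V$ is Haar and independent of $|\Xi|$. The self-adjoint map $\Omega\mapsto\mathbf E|\Xi|\Omega|\Xi|$ fixes $I$ and commutes with orthogonal conjugation. By irreducibility, it is a scalar $\chi$ on traceless symmetric matrices. By (T),
$$1+\chi\big(\tfrac12\rho(\rho+1)-1\big)=\tfrac12\big(\mathbf E(\operatorname{tr}|\Xi|)^2+\rho\big).$$
Since $\mathbf E\operatorname{tr}|\Xi|^2=\rho$ and $\mathbf E\operatorname{tr}|\Xi|^4=2\rho+1$, Hölder's inequality gives $\mathbf E\operatorname{tr}|\Xi|\ge\rho/\sqrt3$. Hence $\chi\ge1/6$.

Take independent copies $\Xi_j,\Xi_j'$. We have $\mathbf E\,\Xi\Omega\Xi^\top=0$ for traceless $\Omega$. Jensen's inequality therefore bounds the required expectation by
$$6\,\mathbf E\Big\|\sum_j(\Xi_j\otimes\Xi_j-\Xi_j'\otimes\Xi_j')\Big\|\le12\,\mathbf E\|T\|,\qquad T=\sum_j\Xi_j\otimes\Xi_j'.$$
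The last step replaces each Gaussian pair by $(\Xi_j\pm\Xi_j')/\sqrt2$.

Now $\mathbf E\operatorname{tr}((TT^\top)^\rho)=\sum_{\mathbf j}w_{\mathbf j}^2$, where $w_{\mathbf j}=\mathbf E\operatorname{tr}(\Xi_{j_1}\Xi_{j_2}^\top\cdots\Xi_{j_{2\rho}}^\top)$. Put $w=\mathbf E\operatorname{tr}((\Xi\Xi^\top)^\rho)$. Wick's formula gives $0\le w_{\mathbf j}\le w$ and $\sum_{\mathbf j}w_{\mathbf j}=J^\rho w$. Thus $\mathbf E\|T\|\le\sqrt J\,w^{1/\rho}$. The standard bound $\Pr(\|\Xi\|>2+t)\le e^{-\rho t^2/2}$ gives $w^{1/\rho}=O(1)$. ∎

### B.2 Properties of Stable Representations

The formal version of Theorem 1 is as follows.

**Theorem 3.** *There are absolute constants $c,K_0>0$ such that the following hold.*

- ***Bounded Dimensionality:*** *Every stable representation has rank at most $364K^{7/10}a+53K^2$.*
- ***Sharpness:*** *For every $K\ge K_0$ and $a\ge K$, there is a dataset $H$ with $K$ classes such that, for all sufficiently large $d$ and $\epsilon^2=d/a$, the map $W\mapsto\Delta\mathcal R(Z(W))$ has a local maximiser with positive value and*
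$$\operatorname{rank}Z\ge cK^{7/10}a.$$
*The class sizes differ by a factor of at most two, and are equal for infinitely many $K$.*

### B.3 Proof of Main Results

The first two lemmas find a subspace of small codimension on which $Y$, $G$ and $\Phi$ can be compared. Throughout the upper bound, $Z$ is stable, $q=K^{1/10}$ and $b=q^7a$. Codimensions are taken in the range of $Z$.

**Lemma 4.** *There is a subspace $V_1$ of codimension at most $K(K+1)+12a$ on which*
$$\mathbb E\,D_i[v]^2\le2Y[v]G[v],\qquad\lambda Y[v]\le10\,G[v]. \tag{6}$$

*Proof.* Choose a maximal family $u_1,\dots,u_j$ with $Q(u_lu_l^\top)>0$ that is pairwise orthogonal for each of the forms $Y,Y_1,\dots,Y_K$. The matrices $u_lu_l^\top$ are $Q$-orthogonal, so $j\le K$ by Lemma 2(c). The vectors orthogonal to every $u_l$ for all these forms make up a subspace of codimension at most $K(K+1)$. By maximality, $Q(vv^\top)\le0$ there. This is the first inequality.

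Lemma 2(a,b) gives
$$RGR=\lambda(Y-Y^2)+\mathbb E\lambda_i(D_i+G_i).$$
Apply this to such a vector $v$. We have $G[Rv]\le2G[v]+2G[Yv]$ and $|\mathbb E\lambda_iG_i[v]|\le G[v]$. Also,
$$|\mathbb E\lambda_iD_i[v]|\le\sqrt{2\lambda Y[v]G[v]}\le\tfrac14\lambda Y[v]+2G[v].$$
Consequently,
$$\tfrac34\lambda Y[v]\le\lambda P[v]+5G[v],\qquad P=Y^2+2YGY/\lambda.$$
Since $\operatorname{tr}(Y^{-1}P)\le3a$, fact (M) gives $P[v]\le Y[v]/4$ after removing at most $12a$ further dimensions. The second inequality follows. ∎

Let $\Pi$ be the spectral projection of $I+S$ for eigenvalues at most $2q^2$. Put $\Pi'=I-\Pi$ and
$$M=(I+S)\Pi+q^3\Pi'.$$
On the range of $\Pi'$ we have $S\succeq q^2I$, so $MY\preceq qS$. Hence
$$\|M\|\le2q^3,\qquad\operatorname{tr}(MY)\le qa,\qquad\operatorname{tr}(MG)\le2q^3\lambda a. \tag{7}$$

**Lemma 5.** *There is a subspace $V\subseteq V_1$ of codimension at most $K(K+1)+161b$ on which $G[v]\le8\,\Phi(M)[v]$.*

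*Proof.* Put $\Theta=R^{1/2}(I+X_i)R^{1/2}$. By (5), $G_i=R^{1/2}(\Theta-2I+\Theta^{-1})R^{1/2}$. The scalar inequality $\theta\le2+2(\theta-2+\theta^{-1})$ yields
$$I+X_i\preceq2(I+S)+2(I+S)G_i(I+S).$$
Thus $\Pi\big(I+X_i-2(I+S)\big)\Pi$ is dominated both by $\Pi X_i\Pi$ and by $2\Pi(I+S)G_i(I+S)\Pi$. Its positive part $F_i$ therefore satisfies
$$\operatorname{tr}F_i\le\min\{a,\,8q^4\operatorname{tr}G_i\}\le\sqrt{8q^4a\operatorname{tr}G_i}. \tag{8}$$
Let $L_i$ be the positive part of $\Pi'X_i\Pi'-q^3\Pi'$. Its rank is at most $a/q^3$, and
$$I+X_i\preceq2\Pi(I+X_i)\Pi+2\Pi'(I+X_i)\Pi'\preceq4M+2F_i+2L_i.$$
Let $V_2\subseteq V_1$ be defined by $L_iD_iv=0$ for all $i$. This removes at most $Ka/q^3=b$ dimensions. On $V_2$,
$$G[v]\le4\,\Phi(M)[v]+2\,\mathbb EF_i[D_iv]. \tag{9}$$

We have $p_i\|D_iv\|^2\le G[v]$, and also
$$\|D_iv\|^2\le2Y_i[v]+2Y[v]=4Y[v]+2D_i[v].$$
With $t_i=\sqrt{p_i/\lambda}$, these bounds and (6) give
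$$p_i\|D_iv\|^2\le\min\{1,\,40t_i^2+9t_i\}\,G[v]\le13t_i\,G[v].$$
The form $G$ is positive definite on $V_2$ by (6). In a $G$-orthonormal basis of $V_2$, the form $v\mapsto\mathbb EF_i[D_iv]$ has trace at most
$$13\sum_it_i\operatorname{tr}F_i\le13\sqrt{8q^4a/\lambda}\sum_i\sqrt{p_i\operatorname{tr}G_i}\le13\sqrt{8q^4K}\,a\le37b,$$
by (8) and Cauchy–Schwarz. By (M), removing at most $148b$ more dimensions makes the last term of (9) at most $G[v]/2$. Since $a\le b$, the total codimension is as stated. ∎

**Proof of Theorem 3: bounded dimensionality.** Let $\rho=\dim V$, which we may assume is positive. Choose a basis matrix $U$ of $V$ with $U^\top\Phi(M)U=I$. Lemmas 4 and 5 give
$$U^\top GU\preceq8I,\qquad U^\top YU\preceq(80/\lambda)I.$$
Put $\ell=1280/\lambda$ and $\beta=1/(2\ell)$. Define
$$A_i=\sqrt{p_i}\,U^\top D_iU,\qquad B_i=\sqrt{p_i}\,M^{1/2}D_iM^{1/2},\qquad T_i=\sqrt{p_i}\,U^\top D_iM^{1/2}.$$
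Then $\sum_iT_iT_i^\top=I_\rho$, and $\|A_i\|^2\le\ell$ by (6).

For symmetric $\Omega$, consider the test direction
$$E=M^{1/2}\Omega M^{1/2}+\beta\,U\Gamma U^\top,\qquad\Gamma=\sum_iT_i\Omega T_i^\top.$$
The form $\mathcal L(E)=2\operatorname{tr}(EYEG)$ is positive semidefinite, and $\mathcal L(U\Gamma U^\top)\le\ell\|\Gamma\|_F^2$. Hence
$$\mathcal L(E)\le2\mathcal L(M^{1/2}\Omega M^{1/2})+\beta\|\Gamma\|_F^2.$$
The cross term in $\operatorname{tr}(E\Phi(E))$ is $2\beta\|\Gamma\|_F^2$. Therefore $Q(E)\ge\mathcal Q(\Omega)$, where
$$\mathcal Q(\Omega)=\sum_i\operatorname{tr}(\Omega B_i\Omega B_i)+\beta\|\Gamma\|_F^2+\beta^2\sum_l\operatorname{tr}(\Gamma A_l\Gamma A_l)-2\mathcal L(M^{1/2}\Omega M^{1/2}).$$
Since $E$ is linear in $\Omega$, Lemma 2(c) shows that $\mathcal Q$ has at most $K$ positive eigenvalues.

*The trace of $\mathcal Q$.* Apply (T) to the four terms.

1. The first has nonnegative trace, because each $B_i$ is symmetric.
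2. The form $\|\Gamma\|_F^2$ is the sum of $\operatorname{tr}(\Omega P\Omega P^\top)$ over $P=T_i^\top T_j$. Here $\sum\|P\|_F^2=\rho$, and the terms $i=j$ give $\sum(\operatorname{tr}P)^2\ge\rho^2/K$. Its trace is at least $\frac12(\rho^2/K-\rho)$.
3. The form $\sum_l\operatorname{tr}(\Gamma A_l\Gamma A_l)$ is the same sum over $P=T_i^\top A_lT_j$. Here $\sum\|P\|_F^2=\sum_l\|A_l\|_F^2\le K\ell\rho$. Its trace is at least $-K\ell\rho/2$.
4. The subtracted form has trace at most $4\operatorname{tr}(MY)\operatorname{tr}(MG)\le8q^4\lambda a^2$, by (7).

*The largest eigenvalue of $\mathcal Q$.* Let $\|\Omega\|_F=1$. Since $\Phi(I)\preceq G$, the first term is at most
$$\sum_i\|B_i\|_F^2=\operatorname{tr}(M\Phi(M))\le\|M\|\operatorname{tr}(MG)\le4q^6\lambda a.$$
The matrix $T=[T_1,\dots,T_K]$ has norm one and $\Gamma=T(I_K\otimes\Omega)T^\top$, so $\|\Gamma\|_F^2\le K$. The second and third terms are thus at most $\beta K$ and $\beta K^2/2$.

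Comparing the trace with $K$ times this eigenvalue bound gives
$$\frac\beta2\Big(\frac{\rho^2}K-\rho-\frac{K\rho}2\Big)-8q^4\lambda a^2\le K\Big(4q^6\lambda a+\beta K+\frac{\beta K^2}2\Big).$$
Multiply by $2K/\beta$, and use $\lambda/\beta=2560$, $Kq^4a^2=b^2$, $q^6a\le b$ and $K\ge2$. We obtain
$$\rho^2-K^2\rho\le40960\,b^2+20480\,K^2b+2K^4.$$
Hence $(\rho-K^2/2)^2\le(203b+51K^2)^2$, so $\rho\le203b+51.5K^2$. Adding the codimension from Lemma 5 gives $\operatorname{rank}Z\le364b+53K^2$. ∎

For the lower bound, let $\kappa$ be a small negative power of two, to be fixed below. From now on, $q$ is a power of two that is sufficiently large in terms of $\kappa$. Set $k=\kappa q^{10}$, take any integer $\rho\ge q^5$, and put $n_0=q\rho$. Averages over $i\le k$ are uniform.

**Lemma 6.** *There are $U_1,\dots,U_k\in\mathbb R^{n_0\times\rho}$ with orthonormal columns such that $P_i=U_iU_i^\top$ satisfies $\mathbb EP_i=I/q$, and every traceless symmetric $\Omega$ satisfies*
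$$\mathbb E\|U_i^\top\Omega U_i\|_F^2\le2q^{-2}\|\Omega\|_F^2,\qquad\mathbb E\big(\operatorname{tr}(P_i\Omega)\big)^2\le4\rho q^{-6}\|\Omega\|_F^2. \tag{10}$$

*Proof.* Let $J=\kappa q^6\ge q^4$. Take independent Haar orthogonal matrices $V_{jl}$ of order $\rho$, for $j\le J$ and $l\le q$. Identify the indices $l$ with the field $\mathbb F_q$. The $q^4$ polynomials $f$ of degree at most three give four-wise independent uniform signs $\sigma_l=(-1)^{\operatorname{Tr}f(l)}$. For $i=(j,f)$, let $U_i$ have the $q$ blocks $q^{-1/2}\sigma_lV_{jl}$. Averaging over signs gives $\mathbb EP_i=I/q$.

Write $\Omega_{ll'}$ for the blocks of $\Omega$. Four-wise independence gives
$$q^2\,\mathbb E\|U_i^\top\Omega U_i\|_F^2\le\frac1J\sum_j\Big\|\sum_lV_{jl}^\top\Omega_{ll}V_{jl}\Big\|_F^2+2\sum_{l\ne l'}\|\Omega_{ll'}\|_F^2.$$
The scalar parts of the $\Omega_{ll}$ cancel because $\operatorname{tr}\Omega=0$. Let $\eta_{ll'}$ be the norm, on traceless symmetric matrices, of conjugation by $V_{jl}V_{jl'}^\top$ averaged over $j$. The first term is at most $(1+\sum_{l\ne l'}\eta_{ll'})\sum_l\|\Omega_{ll}\|_F^2$. By Lemma 3,
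$$\mathbf E\sum_{l\ne l'}\eta_{ll'}=O(q^2/\sqrt J)\le1/4.$$
So the first inequality of (10) holds for all $\Omega$ with probability at least $3/4$.

Similarly,
$$\mathbb E\big(\operatorname{tr}(P_i\Omega)\big)^2=\frac4{q^2J}\sum_{l<l'}\sum_j\langle V_{jl}V_{jl'}^\top,\Omega_{ll'}\rangle^2.$$
For each $l<l'$, the Gram matrix of the family $(V_{jl}V_{jl'}^\top)_j$ has diagonal entries $\rho$. Its other entries are traces of Haar matrices, and have second moment one. With probability at least $1/2$, their squares sum to at most $q^2J^2$ over all these Gram matrices. Each Gram matrix then has norm at most $\rho+qJ\le2\rho Jq^{-4}$, which gives the second inequality. The two events intersect. ∎

**Proof of Theorem 3: sharpness.**

*Step 1: The data.* Take $s\in[q^2,2q^2]$ and set
$$x=qs,\qquad\bar s=(2-1/q)s,\qquad a=n_0\bar s=\rho(2q-1)s.$$
Work in $\mathbb R^{n_0}\oplus\mathbb R^{k\rho}$. Let $\Lambda_i\in\mathbb R^{k\rho\times\rho}$ embed the $i$th coordinate block. For a parameter $\gamma>0$, define $2k$ classes of equal size by
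$$C_{i,\pm}=\operatorname{diag}\big(s(I-P_i),\,I\big)+x\,v_{i,\pm}v_{i,\pm}^\top,\qquad v_{i,\pm}=\begin{pmatrix}U_i\\ \pm\gamma\Lambda_i\end{pmatrix}.$$
Any data with these second moments will do. We suppress the sign in subscripts, and $\mathbb E$ averages over it as well.

Let $A_\delta=\operatorname{diag}(I,\delta I)$ and $y(t)=t/(1+t)$. Then $\operatorname{tr}(A_0C_i)=a$. With $\omega=1+x\gamma^2/k$, the matrices of Lemma 1 at $A_0$ are
$$C=\operatorname{diag}(\bar sI,\omega I),\qquad R=\operatorname{diag}\big((1+\bar s)^{-1}I,I\big),\qquad Y=\operatorname{diag}\big(y(\bar s)I,\omega I\big),$$
$$Y_i=\operatorname{diag}\big(y(s)(I-P_i),I\big)+y(x)v_iv_i^\top.$$
The last formula uses $v_i^\top A_0v_i=I$ and $(I-P_i)U_i=0$. Thus $G=\operatorname{diag}(g_0I,g_1I)$, where
$$g_0=\frac{1-1/q}{1+s}+\frac{1/q}{1+x}-\frac1{1+\bar s}=\frac{1+O(1/q)}{2s},\qquad g_1=\frac{\gamma^2x\,y(x)}k.$$
Every margin equals $\lambda=g_0/\bar s\asymp q^{-4}$, independently of $\gamma$.

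*Step 2: Critical points of full rank.* The matrices $A_\delta$ and $C_i$ are scalar on $\ker P_i$ and on the coordinate blocks other than the $i$th. On the remaining space they act by fixed $2\times2$ matrices in the frames $(U_i,0)$ and $(0,\pm\Lambda_i)$. All coefficients are independent of the class.

Apply Lemma 1 to the appropriate multiple of $A_\delta$. The margins agree, and averaging shows that $\nabla\Psi(A_\delta)=\operatorname{diag}(\theta_0I,\theta_1I)$ for some scalars $\theta_0,\theta_1$. Scale invariance gives $n_0\theta_0+k\rho\delta\theta_1=0$. Hence $A_\delta$ is critical whenever $\theta_1=0$.

At $\delta=0$,
$$\theta_1=g_1-\lambda\omega=\frac{x\gamma^2}k\big(y(x)-\lambda\big)-\lambda.$$
This changes sign at
$$\gamma_0^2=\frac{k\lambda}{x(y(x)-\lambda)}\asymp\kappa q^3.$$
By continuity, for small $\delta>0$ there are parameters $\gamma_\delta\to\gamma_0$ for which $A_\delta$ is critical.

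We next show that, at $(A_0,\gamma_0)$, the Hessian is negative definite on $\mathcal H=\{E:\operatorname{tr}(EC)=0\}$. For $E\in\mathcal H$, write
$$E=\begin{pmatrix}E_0&F\\F^\top&E_1\end{pmatrix},\qquad\mathcal N=q^{-2}\big(\|E_0\|_F^2+\|F\|_F^2\big)+q^{-4}\|E_1\|_F^2.$$
Let $\Omega$ be the traceless part of $E_0$, and put
$$\mathsf a_i=U_i^\top E_0U_i,\qquad\mathsf f_i=U_i^\top F\Lambda_i,\qquad\mathsf b_i=\Lambda_i^\top E_1\Lambda_i.$$
Then $\mathbb E\|\mathsf f_i\|_F^2\le\|F\|_F^2/k$ and $\mathbb E\|\mathsf b_i\|_F^2\le\|E_1\|_F^2/k$.

*Step 3: The form $Q$.* Write $Y_i=\operatorname{diag}(y(s)I,I)+T_i$ and $\bar Y=\mathbb EY_i$. Since $\mathbb ET_i\succeq0$, expanding about the mean gives
$$Q(E)\le\mathbb E\operatorname{tr}(ET_iET_i)-\operatorname{tr}\big(EGE(Y+\bar Y)\big).$$
We have $Y+\bar Y\succeq I$, $g_0\asymp q^{-2}$ and $g_1=\lambda\omega\ge\lambda$. The subtracted term is therefore at least $c_0\mathcal N$, for an absolute $c_0>0$.

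The blocks of $T_i$ are $t_0P_i$, $\pm t_1U_i\Lambda_i^\top$ and $t_2\Lambda_i\Lambda_i^\top$, where
$$0\le t_0=y(x)-y(s)\le q^{-2},\qquad t_1=y(x)\gamma_0,\qquad t_2=y(x)\gamma_0^2.$$
The average of $\operatorname{tr}(ET_iET_i)$ over the sign is
$$t_0^2\|\mathsf a_i\|_F^2+2t_0t_2\|\mathsf f_i\|_F^2+t_2^2\|\mathsf b_i\|_F^2+2t_1^2\big(\operatorname{tr}(\mathsf f_i^2)+\operatorname{tr}(\mathsf a_i\mathsf b_i)\big).$$
On $\mathcal H$ we have $\operatorname{tr}E_0\operatorname{tr}E_1\le0$. The first part of (10) thus yields
$$\mathbb E\operatorname{tr}(\mathsf a_i\mathsf b_i)=\frac{\operatorname{tr}E_0\operatorname{tr}E_1}{n_0k}+\mathbb E\operatorname{tr}(U_i^\top\Omega U_i\mathsf b_i)\le\frac{\sqrt2}{q\sqrt k}\|E_0\|_F\|E_1\|_F.$$
Consequently,
$$\mathbb E\operatorname{tr}(ET_iET_i)\le q^{-4}\|E_0\|_F^2+\frac{4\gamma_0^2}k\|F\|_F^2+\frac{\gamma_0^4}k\|E_1\|_F^2+\frac{3\gamma_0^2}{q\sqrt k}\|E_0\|_F\|E_1\|_F.$$
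The last three coefficients are $O(q^{-7})$, $O(\kappa q^{-4})$ and $O(\sqrt\kappa\,q^{-3})$. Hence
$$Q(E)\le\big(-c_0+O(q^{-2}+\sqrt\kappa)\big)\mathcal N. \tag{11}$$

*Step 4: The normalisation terms.* On $\mathcal H$ we have $\mathbb Ee_i=0$. Below, "const" denotes quantities independent of the class. Directly,
$$ae_i=\text{const}+(x-s)\operatorname{tr}(P_i\Omega)\pm2x\gamma_0\operatorname{tr}\mathsf f_i+x\gamma_0^2\operatorname{tr}\mathsf b_i,$$
$$N_i=RC_iR-\operatorname{diag}\Big(\frac s{(1+s)^2}(I-P_i),\,I\Big)-\frac x{(1+x)^2}v_iv_i^\top.$$
The coefficient of $\operatorname{tr}\mathsf b_i$ in $\operatorname{tr}(EN_i)$ is $\nu x\gamma_0^2$, where $\nu=1-(1+x)^{-2}\ge3/4$. It follows that
$$\operatorname{tr}(EN_i)=\nu ae_i+\text{const}-\xi_i,\qquad|\xi_i|=O(x)\big(|\operatorname{tr}(P_i\Omega)|+\gamma_0|\operatorname{tr}\mathsf f_i|\big).$$
Also, $\operatorname{tr}(A_0Y_iA_0Y_i)+2a\lambda\le3n_0\le a/2$. The last two terms of (4) therefore sum to at most
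$$\mathbb E(-ae_i^2+2e_i\xi_i)\le\mathbb E\xi_i^2/a.$$
Use $a\ge\rho x$, the inequality $(\operatorname{tr}\mathsf f_i)^2\le\rho\|\mathsf f_i\|_F^2$, and the second part of (10). They give
$$\mathbb E\xi_i^2/a=O(x)\big(q^{-6}\|E_0\|_F^2+\gamma_0^2k^{-1}\|F\|_F^2\big)=O(\mathcal N/q).$$
Together with (11), this proves negative definiteness on $\mathcal H$, once $\kappa$ is a small absolute constant and $q$ is large.

*Step 5: Conclusion.* For small $\delta>0$, the Hessian at the critical point $A_\delta$, with $\gamma=\gamma_\delta$, remains negative definite on the fixed hyperplane $\mathcal H$. Since $A_\delta\notin\mathcal H$ and $\Psi$ is scale invariant, $A_\delta$ is a local maximiser of $\Psi$.

For $d\ge n_0+k\rho$, any $W$ with $W^\top W=A_\delta$ is therefore a local maximiser of the network objective. Its value is positive, because the $X_i$ are not all equal. Since $A_\delta\succ0$ and $C\succ0$, its representation has rank $n_0+k\rho$.

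Given large $K$ and $a\ge K$, let $q$ be the largest power of two with $2\kappa q^{10}\le K$. Choose
$$\rho=\Big\lfloor\frac a{(2q-1)q^2}\Big\rfloor,\qquad s=\frac a{(2q-1)\rho}.$$
Then $s\in[q^2,2q^2]$ and $\rho\ge a/(4q^3)\ge q^5$. Moreover,
$$k\rho\ge\kappa q^7a/4\ge cK^{7/10}a.$$
To obtain exactly $K$ classes, split each of the $2k$ classes into $\lfloor K/(2k)\rfloor$ or $\lceil K/(2k)\rceil$ equal parts with the same second moment. This leaves $\Psi$ unchanged. The class sizes differ by a factor of at most two, and are equal when $2k$ divides $K$. ∎

**Proof of Theorem 2.** We return to the notation of Lemma 2.

*Separated classes.* Let the columns of $U$ be the $Y$-orthonormal generalised eigenvectors of $(\sqrt{p_i}Y_i,Y)$ with eigenvalue above one. For nonzero $E=U\Omega U^\top$,
$$Q(E)\ge p_i\operatorname{tr}(EY_iEY_i)-\operatorname{tr}(EYEY)>0.$$
If there are $j$ such columns, Lemma 2(c) gives $j(j+1)/2\le K$. Hence there is a subspace $V$ of codimension at most $K\sqrt{2K}$ on which $\sqrt{p_i}\,Y_i[v]\le Y[v]$ for all $i$.

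By Lemma 2(a,b),
$$\lambda_{\min}Y\preceq\lambda_{\min}S\preceq G\preceq\mathbb E\,Y_i^{1/2}X_iY_i^{1/2}.$$
Taking traces in a $Y$-orthonormal basis of $V$ gives $\lambda_{\min}\dim V\le\sum_i\sqrt{p_i}\,a$.

*Commuting classes.* Take a common orthonormal eigenbasis. The corresponding matrices $uu^\top$ are $Q$-orthogonal, so all but at most $K$ satisfy $Q(uu^\top)\le0$. For such a vector $u$, put $s=S[u]$ and $t=\sum_iX_i[u]$.

The numbers $D_i[u]$ do not all vanish, since otherwise $0=G[u]=\lambda s$. Therefore
$$0<\mathbb ED_i[u]^2\le2Y[u]G[u]\le\frac{2s(1+t)}{1+s}\,\mathbb ED_i[u]^2.$$
This gives $1\le s+2st$, and hence $1\le s+\sqrt{2st}$. Sum over these vectors and apply Cauchy–Schwarz, using $\sum s\le a$ and $\sum t\le Ka$.

*Orthogonal classes.* On the range of $X_i$ we have $S=p_iX_i$. By Lemma 2(b), each positive eigenvalue $x$ of $X_i$ solves
$$(1-p_i)x=\lambda_i(1+x)(1+p_ix).$$
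The two roots of this quadratic have product $1/p_i$. For a corresponding unit eigenvector $u$,
$$Q(uu^\top)=\frac{p_ix^2}{(1+x)^2}-\frac{p_i^2x^2}{(1+p_ix)^2},$$
which is positive exactly when $x<p_i^{-1/2}$. Two eigenvalues below $p_i^{-1/2}$ would be equal. Their orthonormal eigenvectors $u,v$ would then give a direction $uu^\top-vv^\top$ contradicting Lemma 2(c).

Thus the largest $d_i-1$ eigenvalues equal the larger root, which is at least $p_i^{-1/2}$. The two roots sum to at least $2p_i^{-1/2}$. Hence $a\ge d_ip_i^{-1/2}$ whenever $d_i\ge2$.

*Rigidity.* Lemma 2(a,b) gives
$$\mathbb E\,X_i(Y_i-\lambda_iI)=SY\succ0.$$
So $\operatorname{rank}Z$ is at most the total number of positive eigenvalues of the matrices $X_i(Y_i-\lambda_iI)$. Each such eigenvalue comes from an eigenvalue of $X_i$ exceeding $\lambda_i$.

Let $\delta=\lambda^\circ/(3+1/a)$. The map $X\mapsto(I+X)^{-1}$ is $1$-Lipschitz in operator norm on positive semidefinite matrices. The definition of the margin therefore gives
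$$\lambda_i\ge\lambda^\circ-2\delta-\delta/a=\delta.$$
By Weyl's inequality, at most $\operatorname{rank}Z_i^\circ$ eigenvalues of $X_i$ exceed $\delta$. Summing over $i$ completes the proof. ∎
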